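# Finite-time Koopman Identification without a History Stack: The Exact Memory of Batch-online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the memory needed to identify a Koopman model in finite time is determined exactly. Gradient identifiers store only their estimate and converge asymptotically, whereas existing finite-time identifiers also store a history stack or a Gram matrix. For $N$ observables, $m$ input features and $d=N+m$, it is shown that the least number of real registers of a piecewise smooth, sampled-data, finite-time identifier is

$$\max\Big\{Nd,\ \Big\lfloor \tfrac{(d+1)^2}{4}\Big\rfloor+N-1\Big\}.$$

An elimination law attains this number on every stream that repeatedly satisfies the usual rank condition. With fewer registers, exact identification fails almost surely, however long the stream is. Consequently, for $N\ge2$, the registers of the estimate suffice if and only if $m\le 3N-3$. For bilinear models with at least three observables, this means at most two inputs. If the model is required as soon as the rank condition first holds, the exact number becomes $Nd+\lfloor m^2/4\rfloor$. The main lower bound is obtained by following the rank-one parameter errors that the registers cannot detect, and it also holds for samples taken along a single plant trajectory. Finally, the counts are evaluated for two examples.

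## 1. Introduction

A Koopman model describes a nonlinear plant by a linear equation for $N$ observables driven by $m$ input features. Its identification is a regression for an $N\times d$ matrix, where $d=N+m$. Mazouchi, Nageshrao and Modares (2021) proposed a finite-time identifier for this matrix, which combines filtered regressors, a discontinuous update law, and the replay of a history stack that satisfies a rank condition. One of their motivations is the cost of handling large batches of lifted data. However, even the smallest admissible stack contains $d(d+N)$ numbers, more than twice as many as the model.

Extra storage is common to the finite-time methods in use. Concurrent learning keeps samples (Chowdhary and Johnson, 2010). The estimator of Adetola and Guay (2008) and online dynamic mode decomposition (Zhang et al., 2019) keep a Gram matrix or its inverse. A gradient law keeps only its $Nd$ estimates, but it converges asymptotically. This raises the question studied here. *Does finite-time convergence require any memory beyond the estimate, and if so, exactly how much?*

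The closest lower bounds come from streaming computation. Following the work of Raz (2016, 2017) over finite fields, Sharan, Sidford and Valiant (2019) showed that Gaussian regression with $d^2/4$ bits needs $\Omega(d\log\log(1/\varepsilon))$ samples for suitably small error $\varepsilon$. OpenAI (2026) obtained $\Omega(d\log(1/\varepsilon))$ for noiseless data and $O(d^2)$ bits. Dagan, Kur and Shamir (2019) used packings of the Grassmannian to show that $\Omega(d^2)$ bits are needed when only $d$ equations arrive. Smooth real-valued messages, instead of bits, were counted in communication problems by Abelson (1980) and by Luo and Tsitsiklis (1993).

These results do not answer the question, for two reasons. First, the Koopman estimate itself has order $d^2$ entries when $m=O(N)$, so bounds that hold up to a constant cannot tell whether a stack is needed. Second, they do not exclude that a small identifier becomes exact by waiting longer. Splitting the stream between two parties does not exclude this either, since the last $d$ samples already determine the model.

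In this paper, the exact number of registers is found for all $N$ and $d$, with no restriction on the length of the stream. Waiting does reduce the memory when there are several outputs and many input features, but only down to an explicit floor. The upper bound is Gauss–Jordan elimination, scheduled so that most of each solution is discarded and learned again later. The lower bound is the main technical contribution. It attaches a determinantal variety to the state of an arbitrary identifier, and shows that at some sample this variety must depend on as many parameters as a general linear subspace of dimension $\lfloor d/2\rfloor$.

Section 2 collects the tools, and Section 3 states the problems. Section 4 contains the theorems and their proofs. Section 5 evaluates them on two examples, and Section 6 concludes.

**Notation.** We write $g(d)=\lfloor(d+1)^2/4\rfloor=\max_{0\le r\le d}r(d+1-r)$. *Null* means of Lebesgue measure zero. Over any field, $h^\perp=\{w:h^\top w=0\}$. For a variety $W$, $T_pW$ is the Zariski tangent space at $p$, and $W^k$ is the $k$-fold product. A *cone* is a Zariski closed set invariant under scalar multiplication. Derivations act on vectors and matrices entrywise.

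## 2. Preliminaries

Counting real registers is meaningless without some regularity, since the digits of several numbers can be interleaved. The following weak assumption is enough.

**Definition 1.** A map from a subset of $\mathbb R^{n}$ to $\mathbb R^{n'}$ is *piecewise smooth* if its graph is covered by the graphs of countably many $C^\infty$ maps, called *branches*, each defined on an open subset of $\mathbb R^n$.

Such maps may be discontinuous. They include everything computed by a terminating program built from arithmetic, smooth functions, roots, signs, rounding and comparisons.

**Lemma 1.** *If the zero set of a $C^\infty$ function has Lebesgue density one at a point, then its Taylor series at that point vanishes.*

**Proof.** Otherwise, the lowest nonzero homogeneous term is bounded away from zero on an open set of unit directions. It dominates the remainder near the point, so the function has no zeros in a truncated open cone. This contradicts density one. $\square$

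Let $\mathbb F$ be an algebraically closed field of characteristic zero. A variety is *defined over* a subfield if its ideal has generators with coefficients in that subfield. If the subfield is algebraically closed, the irreducible components are defined over it too. We use the following classical results.

**Lemma 2.**

1. (Eagon and Northcott, 1962) *Let $M(w)$ be a $\gamma\times N$ matrix of polynomials on $\mathbb F^d$, with $\gamma\ge N$. Every irreducible component of $\{w:\operatorname{rank}M(w)<N\}$ has codimension at most $\gamma-N+1$.*
2. (Bertini; Jouanolou, 1983) *Let $V\subseteq\mathbb F^d$ be an irreducible cone of dimension at least $3$, defined over an algebraically closed subfield $\mathbb F'$. If the entries of $h$ are algebraically independent over $\mathbb F'$, then $V\cap h^\perp$ is irreducible.*
3. (Hironaka, 1964) *Every irreducible variety is the image of a smooth irreducible variety under a morphism.*
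4. (Hartshorne, 1977, III.10.5) *A dominant morphism of irreducible varieties has surjective differential on a nonempty open set.*

Now fix a finite-dimensional $\mathbb F$-vector space $\mathcal D$ of derivations of $\mathbb F$. For $p\in\mathbb F^n$, the set $\mathcal Dp=\{\delta p:\delta\in\mathcal D\}$ is a linear subspace.

**Definition 2.** An irreducible closed variety $W\subseteq\mathbb F^n$ is *mobile* if, at some smooth point $p\in W$,

$$\mathcal Dp+T_pW=\mathbb F^n. \tag{1}$$

Informally, $W$ depends on parameters, $\mathcal D$ differentiates with respect to them, and (1) says that the moving variety sweeps out an open set. The next proof uses the standard prolongation equations of differential algebra (see Pierce and Pillay, 1998).

**Lemma 3.** *Let $W\subseteq\mathbb F^n$ be closed and irreducible.*

1. *If $\delta$ vanishes on a field over which $W$ is defined, then $\delta p\in T_pW$ for all $p\in W$.*
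2. *Let $\pi$ be a coordinate projection, possibly the identity. The smooth points at which $\pi(\mathcal Dp+T_pW)=\pi(\mathbb F^n)$ form an open subset of $W$. This subset is defined over any field of definition of $W$ that is preserved by a basis of $\mathcal D$.*
3. *If $W$ is mobile, then so is every closed irreducible $W'\supseteq W$.*

**Proof.** Let $f$ be a vector of generators of the ideal of $W$, with Jacobian $J$. Let $f^\delta$ be obtained by applying $\delta$ to the coefficients of $f$. Applying $\delta$ to $f(p)=0$ gives

$$f^\delta(p)+J(p)\,\delta p=0. \tag{2}$$

Since $T_pW=\ker J(p)$, statement 1 follows.

By (2), the space $\{(\delta,v):f^\delta(p)+J(p)v=0\}$ consists of the pairs $(\delta,\delta p+\tau)$ with $\delta\in\mathcal D$ and $\tau\in T_pW$. It is the kernel of a matrix that is polynomial in $p$, and its dimension is constant on the smooth locus. These kernels therefore form a vector bundle, on which surjectivity of $(\delta,v)\mapsto\pi v$ is an open condition. The coefficients of the matrix lie in the stated field. This proves statement 2.

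For statement 3, take a surjective morphism $\pi:Y\to W'$ with $Y$ smooth and irreducible. Some component $Z$ of $\pi^{-1}(W)$ dominates $W$. Replace $Y$ by an affine open subset meeting $Z$, and embed it as a closed subvariety of $\mathbb F^n\times\mathbb F^{n'}$ so that $\pi$ is the first projection.

For general $x\in Z$, the point $p=\pi x$ satisfies (1), and $\pi(T_xZ)=T_pW$ by Lemma 2(4). Since $\pi(\delta x)=\delta p$, we get

$$\pi(\mathcal Dx+T_xY)=\mathbb F^n .$$

As $Y$ is smooth at $x$, statement 2 shows that this equality holds for general $x\in Y$. For such $x$, the point $p'=\pi x$ is smooth on $W'$, and the left-hand side is contained in $\mathcal Dp'+T_{p'}W'$. $\square$

## 3. Problem Formulation

Fix a library $\xi\in\mathbb R^N$ and input features $\Psi\in\mathbb R^m$. The lifted dynamics are

$$\dot\xi=A\xi+B\Psi+\mathcal P, \tag{3}$$

where $\Sigma=[A,B]\in\mathbb R^{N\times d}$ is unknown and $\mathcal P$ is the approximation error. Following Mazouchi et al. (2021), choose $a>0$ and set

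$$\dot h=-ah+\begin{bmatrix}\xi\\ \Psi\end{bmatrix},\quad h(0)=0,\qquad y=\xi-al-e^{-at}\xi(0), \tag{4}$$

where $l$ consists of the first $N$ entries of $h$. At sampling times $0<t_1<t_2<\cdots$, variation of constants gives

$$y_j=\Sigma h_j+\epsilon_j,\qquad \epsilon_j=\int_0^{t_j}e^{-a(t_j-\tau)}\mathcal P(\tau)\,d\tau . \tag{5}$$

Dividing a sample by a normalizing signal preserves the form of this regression. Until Subsection 4.4, $\mathcal P=0$.

**Definition 3.** An *identifier with $q$ registers* has a state $(\nu_j,s_j)\in\mathbb N\times\mathbb R^q$ with a fixed initial value, and evolves by

$$(\nu_j,s_j)=U_j(\nu_{j-1},s_{j-1},h_j,y_j),\qquad \hat\Sigma_j=O_j(\nu_j,s_j), \tag{6}$$

where $U_j$ and $O_j$ are piecewise smooth. Its *success set* after $T$ samples is

$$E_T=\{(\Sigma,h_1,\dots,h_T):\hat\Sigma_T=\Sigma\}.$$

The registers hold every real number carried from one sample to the next, including any estimate and any stack. The filters (4) and the incoming sample are not counted. The discrete mode $\nu_j$ and the computation within one update are unrestricted. In particular, (6) covers the usual discretizations of the discontinuous batch-online law, together with their rules for replacing stack entries.

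**Condition 1.** A block of consecutive samples satisfies $\sum_jh_jh_j^\top>0$. Such a block is called a *window*.

This is the rank condition that Mazouchi et al. (2021, Condition 3) impose on their stack. A persistently exciting stream is an infinite succession of windows.

**Problem 1 (Memory of finite-time identification).** Find the least $q$ for which an identifier returns $\Sigma$ after finitely many windows.

**Problem 2 (Memory of immediate identification).** Find the least $q$ for which an identifier returns $\Sigma$ at the end of the first window.

## 4. Main Result

For $N,d\ge1$, define

$$q^\star=\max\{Nd,\ g(d)+N-1\}. \tag{7}$$

Theorems 1 and 2 together show that $q^\star$ is the answer to Problem 1.

### 4.1 Finite-time Koopman Identifier with $q^\star$ Registers

Algorithm 1 learns $\Sigma$ from its last column to its first. Each learned column shortens the remaining regression, which frees space for the next one.

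> **Algorithm 1: Column-by-column identifier**
>
> **Parameters:** $1\le b_1\le N$ and $1\le b_2\le d$.
>
> **1.** Split the rows into $\lceil N/b_1\rceil$ groups of size at most $b_1$. Set $c=d$.
>
> **2.** For each group $G$ in turn, perform the following *sweep*, starting from an empty table.
>
> - **2.1.** Read a new sample and form the row $\big[h_{1:c}^\top,\ (y_G-\hat\Sigma_{G,c+1:d}\,h_{c+1:d})^\top\big]$.
> - **2.2.** Subtract multiples of the table rows to clear its entries in their pivot positions. If its first $c$ entries now vanish, discard it. Otherwise, choose the first nonzero entry as a pivot, scale it to one, clear that position in the other rows, and append the row.
> - **2.3.** Repeat 2.1 and 2.2 until the table has $c$ rows. Ordered by pivots, it reads $[I,\ X^\top]$.
> - **2.4.** Keep the last $\min\{b_2,c\}$ columns of $X$ as the corresponding entries of $\hat\Sigma$. Erase the rest of the table.
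>
> **3.** Replace $c$ by $c-\min\{b_2,c\}$. If $c>0$, return to Step 2. Otherwise, hold $\hat\Sigma$.

**Theorem 1.** *For every $\Sigma$ and every stream, Algorithm 1 returns $\Sigma$ after at most $\lceil N/b_1\rceil\lceil d/b_2\rceil$ successive windows. It uses at most*

$$q^\star+(N-1)(b_2-1)+(b_1-1)d \tag{8}$$

*registers. In particular, $q^\star$ registers and $Nd$ windows suffice. Moreover, for each integer $L\ge1$, at most $(1+2/L)q^\star$ registers and $L^2$ windows suffice.*

**Proof.** Suppose that the stored columns are correct. Every row formed in Step 2.1 then has the form $[v^\top,(\Sigma_{G,1:c}v)^\top]$, and row operations preserve this form. Hence $X=\Sigma_{G,1:c}$, and correctness follows by induction. The truncated regressors of a window span $\mathbb R^c$. Therefore, the $i$-th sweep ends no later than the $i$-th window.

The updates are piecewise rational. The mode records $c$, the group and the pivot positions, so it takes finitely many values. The pivot columns form an identity matrix and need no registers. A table with $r\le c$ rows thus occupies

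$$r(c+|G|-r)\le g(c)+(b_1-1)d$$

registers. The finished columns occupy $N(d-c)$ registers, and the groups already treated at the current value of $c$ occupy at most $(N-1)b_2$.

It remains to bound $\phi(c)=N(d-c)+N-1+g(c)$. Since $g(c)-g(c-1)=\lceil c/2\rceil$ is nondecreasing, $\phi$ is convex. Hence

$$\phi(c)\le\max\{\phi(1),\phi(d)\}=q^\star,$$

which proves (8). The two special cases follow by taking $b_1=b_2=1$, and by taking $b_1=\lceil N/L\rceil$, $b_2=\lceil d/L\rceil$ and using $Nd\le q^\star$. $\square$

**Remark 1.** The row operations can overwrite their operands, so the algorithm does not rely on the free workspace allowed by Definition 3. The additional windows need not lengthen the experiment either. If $h(t)$ is analytic on the probing interval and spans $\mathbb R^d$ there, then it spans $\mathbb R^d$ on every subinterval. Sufficiently fast sampling then places all the windows inside any prescribed subinterval.

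### 4.2 No Finite-time Identifier Has Fewer Registers

**Theorem 2.** *If an identifier has $q<q^\star$ registers, then $E_T$ is null for every $T$.*

Thus, if $(\Sigma,h_1,\dots,h_T)$ has a density for each $T$, such an identifier is almost surely never exact.

**Proof.** Suppose that $E_T$ is not null. We show in five steps that $q\ge q^\star$.

*Step 1: Passage to a differential field.* There are countably many choices of modes and branches for a run of length $T$. One choice therefore accounts for a non-null subset of $E_T$. For this choice, the registers and the output are given by smooth compositions

$$S_0=s_0,\qquad S_j=\varphi_j(S_{j-1},h_j,\Sigma h_j),\qquad \psi(S_T),$$

defined on an open set. The zero set of $\psi(S_T)-\Sigma$ has positive measure. Choose a density point of this set, and replace all functions by their Taylor series there. By Lemma 1, $\psi(S_T)=\Sigma$ as formal series.

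Let $\mathcal O_j$ be the ring of formal series, centered at that point, in the entries of $\Sigma,h_1,\dots,h_j$. Let $\mathbb F$ be an algebraic closure of the fraction field of $\mathcal O_T$. Let $\mathbb F_j\subseteq\mathbb F$ be the algebraic closure of the fraction field of $\mathcal O_j$.

The partial derivatives extend uniquely to commuting derivations of $\mathbb F$, and they preserve each $\mathbb F_j$. Those with respect to $h_j$ vanish on $\mathbb F_{j-1}$. The entries of $h_j$ are algebraically independent over $\mathbb F_{j-1}$.

Let $\mathcal A$ be the $\mathbb F$-span of all these derivations. It is closed under commutators. An element $\delta\in\mathcal A$ is determined by $\delta\Sigma,\delta h_1,\dots,\delta h_T$, and these values can be prescribed freely. By the chain rule, there are $\mathbb F$-linear maps $P_j,Q_j,Q_j',\Lambda$ such that, for all $\delta\in\mathcal A$,

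$$\delta S_j=P_j\,\delta S_{j-1}+Q_j\,\delta h_j+Q_j'\,(\delta\Sigma)h_j,\qquad \delta\Sigma=\Lambda(\delta S_T). \tag{9}$$

From now on, mobility refers to $\mathcal D=\{\delta\in\mathcal A:\delta\Sigma=0\}$, which is spanned by the derivatives with respect to the regressors.

*Step 2: Undetected parameter errors.* Define

$$\mathcal N_j=\{\delta\in\mathcal A:\delta S_j=0\},\qquad K_j=\{\delta\Sigma:\delta\in\mathcal N_j\}\subseteq\mathbb F^{N\times d}.$$

The space $K_j$ consists of the first-order changes of $\Sigma$ that can be hidden from the registers by changing the regressors. Put

$$\gamma_j=\operatorname{codim}K_j,\qquad \rho_j=\dim\mathcal D/(\mathcal D\cap\mathcal N_j).$$

We have $\dim\mathcal A=Nd+\dim\mathcal D$ and $\dim\mathcal N_j=\dim K_j+\dim(\mathcal D\cap\mathcal N_j)$. Since $S_j$ has $q$ entries,

$$\gamma_j+\rho_j=\dim\mathcal A/\mathcal N_j\le q. \tag{10}$$

Furthermore,

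$$K_0=\mathbb F^{N\times d},\qquad K_T=0,\qquad K_j\supseteq\{X\in K_{j-1}:Xh_j=0\}. \tag{11}$$

The first equality holds because $S_0$ is constant, and the second follows from (9). For the inclusion, write $X=\delta\Sigma$ with $\delta\in\mathcal N_{j-1}$. Since $S_{j-1}$ does not involve $h_j$, we may take $\delta h_j=0$. Then (9) gives $\delta S_j=0$.

Taking $j=T$ in (10) yields $q\ge Nd$. This settles $d=1$, so assume $d\ge2$.

Let $\delta\in\mathcal D\cap\mathcal N_j$, and let $X=\delta'\Sigma$ with $\delta'\in\mathcal N_j$. Then $[\delta,\delta']\in\mathcal N_j$ and $[\delta,\delta']\Sigma=\delta X$. Therefore,

$$\delta K_j\subseteq K_j\qquad\text{for all }\delta\in\mathcal D\cap\mathcal N_j. \tag{12}$$

The Jacobian of $S_j$ has entries in $\mathbb F_j$, and hence so does the reduced echelon basis of $K_j$. If $X$ belongs to this basis, then $\delta X$ lies in $K_j$ and vanishes in every pivot position. Thus $\delta X=0$, and $K_j$ is defined over

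$$\mathbb F_j^0=\{f\in\mathbb F_j:\ \delta f=0\ \text{ for all }\delta\in\mathcal D\cap\mathcal N_j\}.$$

This field is algebraically closed. Indeed, in characteristic zero, a derivation that vanishes on a field vanishes on its algebraic extensions.

*Step 3: Undetected errors of rank one.* Define

$$R_j=\{w\in\mathbb F^d:\ zw^\top\in K_j\ \text{ for some }z\in\mathbb F^N\setminus\{0\}\}.$$

Substituting $X=zw^\top$ into $\gamma_j$ defining equations of $K_j$ gives $M_j(w)z=0$. Here $M_j(w)$ is a $\gamma_j\times N$ matrix, linear in $w$, with coefficients in $\mathbb F_j^0$. Hence

$$R_j=\{w:\operatorname{rank}M_j(w)<N\}.$$

This is a cone, and its components are cones defined over $\mathbb F_j^0$. By (11),

$$R_0=\mathbb F^d,\qquad R_T=\{0\},\qquad R_j\supseteq R_{j-1}\cap h_j^\perp. \tag{13}$$

*Step 4: A new sample preserves mobility.* Put $k=\lfloor d/2\rfloor$, so that $1\le k\le d-1$.

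> **Claim.** Let $V\subseteq\mathbb F^d$ be an irreducible cone defined over $\mathbb F_{j-1}$. If $\dim V\ge k+1$ and $V^k$ is mobile, then $V\cap h_j^\perp$ has a component $V'$ such that $\dim V'\ge k$ and $(V')^k$ is mobile.

Let $\mathcal G\subseteq V^k$ consist of the tuples $\mathbf w=(w_1,\dots,w_k)$ of linearly independent smooth points for which

$$\mathcal D\mathbf w+T_{\mathbf w}V^k=\mathbb F^{dk}. \tag{14}$$

By Lemma 3(2) and the irreducibility of $V^k$, the set $\mathcal G$ is nonempty, open and defined over $\mathbb F_{j-1}$. Consider

$$\mathcal I=\{(\mathbf w,\eta)\in\mathcal G\times\mathbb F^d:\ \eta^\top w_i=0\ \text{ and }\ T_{w_i}V\not\subseteq\eta^\perp\ \text{ for all }i\}.$$

This is an open subset of a vector bundle over $\mathcal G$. It is nonempty, because $\dim T_{w_i}V>k$ prevents $T_{w_i}V$ from lying in the span of $w_1,\dots,w_k$.

At a point of $\mathcal I$, the tangent equations $\dot\eta^\top w_i+\eta^\top\dot w_i=0$ can be solved with $\dot w_i\in T_{w_i}V$ for every $\dot\eta$. The projection $(\mathbf w,\eta)\mapsto\eta$ is therefore dominant. Its image contains a nonempty open set defined over $\mathbb F_{j-1}$, and by algebraic independence this set contains $h_j$. Fix $\mathbf w$ with $(\mathbf w,h_j)\in\mathcal I$.

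By transversality, each $w_i$ is a smooth point of $V\cap h_j^\perp$, with tangent space $T_{w_i}V\cap h_j^\perp$. All the $w_i$ lie in a single component $V'$. This is trivial for $k=1$, and it follows from Lemma 2(2) for $k\ge2$. Also, $\dim V'=\dim V-1\ge k$.

Now take any $\mathbf v=(v_1,\dots,v_k)\in\mathbb F^{dk}$. Differentiating $h_j^\top w_i=0$ gives

$$h_j^\top\delta w_i=-(\delta h_j)^\top w_i. \tag{15}$$

The $w_i$ are independent and $\delta h_j$ is free. Hence some $\delta_1\in\mathcal D$ satisfies $v_i-\delta_1w_i\in h_j^\perp$ for all $i$. By (14), we can write

$$v_i-\delta_1w_i=\delta_2w_i+\tau_i,\qquad \delta_2\in\mathcal D,\quad\tau_i\in T_{w_i}V .$$

By Lemma 3(1), the derivatives with respect to $h_j$ send $w_i$ into $T_{w_i}V$. Absorbing their contribution into the $\tau_i$, we may assume $\delta_2h_j=0$. Then (15) gives $\delta_2w_i\in h_j^\perp$, so that $\tau_i\in T_{w_i}V\cap h_j^\perp=T_{w_i}V'$. Thus $\mathbf v\in\mathcal D\mathbf w+T_{\mathbf w}(V')^k$, which proves the claim.

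*Step 5: The critical sample.* Call an index $j$ *early* if $R_j$ has a component $V$ such that $\dim V\ge k+1$ and $V^k$ is mobile. By (13), the index $0$ is early and $T$ is not. Let $j$ be the first index that is not early.

Apply the claim to such a component of $R_{j-1}$. By (13), the resulting cone $V'$ lies in a component $V''$ of $R_j$. By Lemma 3(3), $(V'')^k$ is mobile. Since $\dim V''\ge k$ and $j$ is not early, $\dim V''=k$.

In particular, $R_j\ne\mathbb F^d$, and so $\gamma_j\ge N$. Lemma 2(1) then gives

$$\gamma_j\ge d-k+N-1. \tag{16}$$

Let $\mathbf w$ be a smooth point of $(V'')^k$ at which (1) holds. The tangent space there has dimension $k^2$. Since $V''$ is defined over $\mathbb F_j^0$, Lemma 3(1) shows that it contains $\delta\mathbf w$ for every $\delta\in\mathcal D\cap\mathcal N_j$. Hence

$$dk\le\rho_j+k^2. \tag{17}$$

Combining (10), (16) and (17), we obtain

$$q\ge(k+1)(d-k)+N-1=g(d)+N-1.$$

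Together with $q\ge Nd$, this proves the theorem. $\square$

**Remark 2.** The product $V^k$, with $k\approx d/2$, plays a role similar to the high powers of posterior correlations used by Raz (2017) and Sharan et al. (2019). Their potentials may deteriorate at each sample. Mobility is preserved exactly until the critical sample, which is why Theorem 2 holds for every $T$.

**Corollary 1.** *Let $N\ge2$. Finite-time identification within the $Nd$ registers of the estimate is possible if and only if $m\le3N-3$. For a bilinear model, with $\Psi=u\otimes\xi$, $u\in\mathbb R^\mu$ and $N\ge3$, it is possible if and only if $\mu\le2$.*

**Proof.** The equality $q^\star=Nd$ is equivalent to $\lfloor(d-1)(d+3)/4\rfloor\le N(d-1)$. This holds when $d\le4N-3$. If $d\ge4N-2\ge6$, then

$$\frac{(d-1)(d+3)}4\ \ge\ N(d-1)+\frac{d-1}4\ >\ N(d-1)+1,$$

and it fails. For the second statement, put $m=\mu N$. $\square$

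Problem 2 has a shorter solution, since no information can be discarded. Its lower bound is a dimension count on the Grassmannian, in the spirit of Abelson (1980) and Dagan et al. (2019).

**Theorem 3.** *Let $d=N+m$ with $m\ge0$. There is an identifier with $Nd+\lfloor m^2/4\rfloor$ registers that returns $\Sigma$ at the end of the first window. With fewer registers, $E_d$ is null.*

**Proof.** With $b_1=N$ and $b_2=d$, Algorithm 1 performs one sweep and stores only its table. The size of the table is at most

$$\max_{0\le r\le d}r(d+N-r)=Nd+\lfloor m^2/4\rfloor .$$

Conversely, suppose that $E_d$ is not null, and apply Steps 1 and 2 above with $T=d$. By (11), each sample lowers $\dim K_j$ by at most $N$. The total decrease is $Nd$, so equality holds at every sample. Hence

$$K_j=\{X:Xh_1=\dots=Xh_j=0\},\qquad\gamma_j=Nj.$$

Let $\delta\in\mathcal D\cap\mathcal N_j$, $X\in K_j$ and $i\le j$. By (12), $0=\delta(Xh_i)=X\,\delta h_i$. Thus $\delta h_i$ lies in the span of $h_1,\dots,h_j$. These are $j(d-j)$ independent conditions on $\delta$, so $\rho_j\ge j(d-j)$. By (10), $q\ge j(d+N-j)$ for every $j\le d$. $\square$

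### 4.3 Samples from a Single Trajectory

The regressors produced by (3) and (4) depend on $\Sigma$ and on each other, and an identifier might try to exploit this. The next theorem shows that the lower bounds remain valid for linear and bilinear plants. Put $t_0=0$.

**Theorem 4.** *Consider (3) and (4) with $\mathcal P=0$, a fixed $\xi(0)\ne0$, fixed sampling times, and either $\Psi=u$ or $\Psi=u\otimes\xi$, where $u\in\mathbb R^\mu$ and $\mu\ge1$. There are $d$-dimensional spaces $\mathcal U_j$ of smooth inputs, supported in $(t_{j-1},t_j)$, with the following property.*

*Let $\Sigma$ and $u^{(j)}\in\mathcal U_j$, $j\ge1$, be independent and have densities, and apply $u=\sum_ju^{(j)}$. Then $(\Sigma,h_1,\dots,h_T)$ has a density for every $T$. Hence, almost surely, every $d$ consecutive samples form a window, but any given identifier with fewer than $q^\star$ registers never returns $\Sigma$.*

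**Proof.** After a linear change of coordinates, all entries of $\xi(0)$ equal one. Consider the point at which $u=0$, all entries of $B$ equal one, and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, where $a,\lambda_1,\dots,\lambda_N$ are linearly independent over $\mathbb Q$.

Perturb one input channel by a smooth function $v$ supported in $(t_{j-1},t_j)$. To first order, this changes only two blocks of $h_j$, namely $l(t_j)$ and the block of that channel. In the bilinear case, the changes are the integrals of $v$ against the kernels

$$\frac{e^{\lambda_i(t_j-\tau)}-e^{-a(t_j-\tau)}}{\lambda_i+a}\,\chi(\tau)\qquad\text{and}\qquad e^{-a(t_j-\tau)}e^{\lambda_i\tau},\qquad i=1,\dots,N,$$

where $\chi(\tau)=\sum_ne^{\lambda_n\tau}$. The $i$-th kernel of the first kind contains an exponential that occurs in no other kernel. It is $e^{(\lambda_n-\lambda_i)\tau}$ with $n\ne i$, or the constant function if $N=1$. The kernels of the second kind are distinct exponentials.

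In the linear case, $\chi=1$, and the only kernel of the second kind is $e^{-a(t_j-\tau)}$. The distinguishing exponentials are then $e^{-\lambda_i\tau}$.

In both cases the kernels are linearly independent on $(t_{j-1},t_j)$, so the two blocks can be moved arbitrarily. Using all channels, choose $d$ perturbations whose effects on $h_j$ form a basis of $\mathbb R^d$. Let $\mathcal U_j$ be their span.

The map $(\Sigma,u^{(1)},\dots,u^{(T)})\mapsto(\Sigma,h_1,\dots,h_T)$ is real analytic on the whole parameter space. By causality, its Jacobian is block triangular, and at the chosen point its diagonal blocks are invertible. The map is therefore a local diffeomorphism outside a closed null set, and preimages of null sets are null. This gives the density. The remaining assertions follow from Theorem 2 and the fact that singular matrices form a null set. $\square$

### 4.4 Identification with Approximation Error

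Suppose that the samples are normalized so that $\|h_j\|\le1$, and that $\|\epsilon_j\|_\infty\le\varepsilon$ in (5). Algorithm 1 accepts or discards a sample according to the regressors alone. Its stopping time and its memory are therefore unaffected by the errors.

**Proposition 1.** *Let $\sigma>0$ be the smallest singular value among the square matrices of truncated regressors accepted in the sweeps. When Algorithm 1 stops, each row of $\hat\Sigma-\Sigma$ has Euclidean norm at most*

$$\Big[\big(1+\sqrt d/\sigma\big)^{\lceil d/b_2\rceil}-1\Big]\varepsilon .$$

**Proof.** Let $e$ be the norm of the error in the stored part of a row. In the next sweep for that row, each right-hand side is wrong by at most $\varepsilon+e$. The solution is then wrong by at most $\sqrt d\,(\varepsilon+e)/\sigma$. Hence $\varepsilon+e$ grows by a factor of at most $1+\sqrt d/\sigma$. Initially $e=0$, and each row takes part in $\lceil d/b_2\rceil$ sweeps. $\square$

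Conversely, any guarantee at a finite sample index whose error bound vanishes at $\varepsilon=0$ implies exact identification for error-free data. It therefore requires $q^\star$ registers.

**Remark 3.** The constant in Proposition 1 is not claimed to be optimal. Its exponent is $d$ for the version with $q^\star$ registers, and at most $L$ for the version with $(1+2/L)q^\star$ registers.

**Remark 4.** The lower bounds concern exact real arithmetic, sampled data at any rate, and a matrix $\Sigma$ with no known structure. They also assume that the identifier does not choose the input, as in the control-agnostic setting of Mazouchi et al. (2021). They are not bounds on the number of bits needed for a prescribed accuracy.

## 5. Examples

The register counts are evaluated for the dimensions of the two examples of Mazouchi et al. (2021). The entries below are computed from the formulas, and no simulation is involved.

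| Storage | Registers | Example 1 | Example 2 |
|---|---|---:|---:|
| Smallest stack and estimate | $d(d+N)+Nd$ | 65 | 8112 |
| Normal equations | $d(d+1)/2+Nd$ | 35 | 4095 |
| Optimum for one window | $Nd+\lfloor m^2/4\rfloor$ | 20 | 2070 |
| Optimum for finite time | $q^\star$ | 20 | 1572 |
| Estimate alone | $Nd$ | 20 | 1014 |

**Example 1.** The library is $\xi=[x_1,x_2,x_1^2,x_1^4]^\top$ and the input is scalar, so $N=4$ and $m=1$. The reported stack of 21 samples and the estimate together occupy 209 registers. By Theorem 3, the 20 registers of the estimate suffice, and the exact model is available at the end of the first window.

**Example 2.** The vehicle model has 13 observables, each multiplied by five functions of the steering angle, so $N=13$ and $m=65$. By Corollary 1, extra storage is unavoidable for unstructured models of this size. Exactly 558 registers are needed beyond the size of the estimate. Waiting for further windows saves 498 registers compared with immediate identification, and no longer wait can save more.

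## 6. Conclusion

The memory of finite-time Koopman identification from sampled data is exactly $\max\{Nd,\lfloor(d+1)^2/4\rfloor+N-1\}$ real registers. For $N\ge2$ and $m\le3N-3$, the history stack can be removed, and finite-time convergence needs no more real registers than a gradient law. Above this threshold, extra storage is necessary for every piecewise smooth update law and every length of the stream. The exact memory for a single window has also been found. The optimal trade-off for an intermediate number of windows, for which Theorem 1 gives an upper bound, remains open.
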